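# The Ratio 4/5 as a Limit of the Blossom Relaxation for Maximum 3-Cycle Covers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bläser, Ram, and Sviridenko obtain a $\frac34$-approximation for the maximum directed 3-cycle cover problem by rounding a linear program with 2-cycle constraints and blossom inequalities. We show that no rounding can guarantee more than $\frac45$ of the value of this program. Their guarantee is best possible when 2-cycles carry at most $\frac25$ or at least $\frac35$ of the value. We also give a rounding that asymptotically attains $\frac45$ under a condition on the 2-cycles of the fractional solution. All half-integral solutions satisfy this condition. As a consequence, the asymptotic integrality ratio is exactly $\frac45$ when every node has at most two incoming and two outgoing edges of positive weight. For unrestricted instances, we do not determine the ratio.

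*Key words:* Cycle cover, integrality ratio, blossom inequalities, fractional coloring.

## 1 Introduction

Let $G=(V,E)$ be a complete loopless directed graph on $n\ge3$ nodes with weights $w:E\to\mathbb Q_{\ge0}$. A *3-cycle cover* is a spanning collection of node-disjoint directed cycles, each of length at least three. Max-3-DCC asks for such a cover of maximum weight, and we denote this weight by OPT.

The *blossom relaxation* of Bläser, Ram, and Sviridenko [3] maximizes $w\cdot y$ over $y\ge0$ subject to

$$\sum_u y_{u,v}=\sum_u y_{v,u}=1\quad\text{for all }v,\qquad y_{u,v}+y_{v,u}\le1\quad\text{for all }u\ne v,\tag{1}$$

and to the requirement that the undirected vector $x_{\{u,v\}}=y_{u,v}+y_{v,u}$ lies in the 2-factor polytope. Let LP be its optimum value. The *asymptotic integrality ratio* of a class of instances is the limit inferior, as $n\to\infty$, of the smallest value of OPT/LP on $n$ nodes.

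The 2-factor polytope is the convex hull of the undirected projections of all 3-cycle covers. Hence no further valid inequality in $x$ strengthens the relaxation, and its integrality ratio measures what undirected constraints can contribute.

### 1.1 Previous Results

Bläser and Manthey [2] show that Max-3-DCC is APX-hard. Kaplan et al. [5] give a $\frac23$-approximation algorithm. The best published ratio that we know of is the $\frac34$ of [3].

The algorithm of [3] writes an optimum $y$ as a convex combination of cycle covers, which may contain 2-cycles. Let $W_2$ be the average weight of the edges on 2-cycles and $W_3$ the average weight of the other edges, so that $\mathrm{LP}=W_2+W_3$. The guarantee stated in [3, Lemmas 6 and 8] is

$$\max\{\tfrac12W_2+W_3,\;W_2+\tfrac12W_3\}.\tag{2}$$

We use several earlier ideas. Passing to a multigraph of indegree and outdegree two is due to Kaplan et al. [5]. Our examples are built from a conflict cycle of length five, the smallest of the odd closed alternating trails of Balas [1], and from a familiar fractional solution on four nodes. The closest relative of our coloring lemma is the theorem of Chen and Raspaud [4] that sufficiently sparse triangle-free graphs can be colored with two out of five colors per node.

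### 1.2 Our Results

Our first result bounds every possible replacement for (2). Put

$$f(r)=\max\{1-\tfrac r2,\ \tfrac45,\ \tfrac{1+r}2\}.$$

For every rational $r\in[0,1)$, we construct arbitrarily large instances with $W_2=r\cdot\mathrm{LP}$ and $\mathrm{OPT}\le f(r)\cdot\mathrm{LP}$ (Theorem 4). For $r\notin(\frac25,\frac35)$, this bound coincides with (2). Inside that interval, it leaves room for an improvement to at most $\frac45$.

Our second result is a rounding that reaches $\frac45$. Suppose that $y$ is positive on both edges of a 2-cycle, with values $p\ge q$. The rounding has no additional loss unless

$$\tfrac12<p<\tfrac12+2q.\tag{3}$$

It also handles 2-cycles satisfying (3) if they touch no other 2-cycle and either have small degrees or avoid certain odd trails. Each remaining 2-cycle costs at most a tenth of the weight of one of its edges (Theorem 6). This determines the asymptotic ratio for two classes of instances (Theorem 7). We have not been able to remove the last loss term, so the ratio $\frac45$ for all instances remains a conjecture.

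## 2 The Coloring Technique

Two edges *conflict* if they have the same tail, have the same head, or form a 2-cycle. A *packing* is a set of edges without conflicts. A *fractional packing* is a vector $y\ge0$ that satisfies (1) with the equations replaced by "$\le$".

**Lemma 1** *Every packing $M$ can be turned into a 3-cycle cover of weight at least $(1-\frac1{n-2})\,w(M)$.*

PROOF. The components of $M$ are paths, possibly single nodes, and cycles of length at least three. If the paths contain no node or at least three nodes, join them into one cycle. Otherwise, the cycles contain at least $n-2$ edges. Delete the lightest of these and insert the paths into the gap. □

Our colors are the points of $\Omega=[0,5)$. We write $I=[0,4)$ and $F=[4,5)$. All color sets are finite unions of intervals, and $|S|$ is the measure of $S$. If conflicting edges $e$ receive disjoint sets $S(e)$, then every color is a packing, and the best color has weight at least

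$$\tfrac15\sum_e w(e)\,|S(e)|.\tag{4}$$

So we aim for $|S(e)|\ge4y_e$.

Fix a fractional packing $y$. Its *support* is the set of edges with $y_e>0$. From now on, degrees and 2-cycles refer to the support. On each 2-cycle, we call an edge of larger value $A$ and the other edge $B$.

An *odd trail* is a sequence of distinct edges $b_1,\dots,b_k$ of the support, with $k$ odd, such that:

- $b_i$ and $b_{i+1}$ share their head for odd $i$ and their tail for even $i$;
- the tail of $b_1$ is the head of $b_k$.

When directions are ignored, this is a closed walk of odd length. We call a 2-cycle

- *critical* if $p=y_A$ and $q=y_B$ satisfy (3);
- *isolated* if it shares no node with another 2-cycle;
- *thin* if it is isolated and both its nodes have indegree and outdegree at most two;
- *even* if it is isolated and no odd trail contains $A$ but not $B$.

We first ignore the conflicts between $A$ and $B$ on the 2-cycles that are both critical and thin. Lemma 5 will restore them. All other 2-cycles are *active*.

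The next lemma colors a multigraph of degree two. It concerns an integer vector $m$ with

$$\lfloor2y_e\rfloor\le m_e\le\lceil2y_e\rceil,\qquad \sum_u m_{u,v}\le2,\qquad \sum_u m_{v,u}\le2.\tag{5}$$

An edge is *single* if $m_e=1$ and *double* if $m_e=2$. The two edges of a 2-cycle cannot both be double. We *mark* the edge $A$ of an active, critical, even 2-cycle if $m_A=1$ and $m_B=0$.

**Lemma 2** *The single and double edges have color sets that respect all conflicts except the ignored ones, such that*

1. *every single edge has measure at least 2;*
2. *every marked edge has measure 3;*
3. *a double edge has measure 3 if it forms an active 2-cycle with a single edge, and measure 5 otherwise.*

PROOF. Call a single edge *red* if it forms an active 2-cycle with another single edge. All other single edges are *blue*.

*Red edges.* The red 2-cycles form an undirected graph of maximum degree two. Its components, which we call *blocks*, are paths and cycles. The edges of a block split into its two orientations. Two red edges that conflict belong to opposite orientations of one block.

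Index the blocks by distinct nonzero vectors $z\in\mathbb F_2^d$, where $d\ge2$. Cut $I$ into $2^d$ equal cells indexed by the vectors $t\in\mathbb F_2^d$. One orientation of block $z$ receives the cells with $\langle z,t\rangle=0$, and the other receives the remaining cells. Every red edge now has measure 2. The sets of edges from different blocks intersect in measure 1.

*Blue edges.* Call two single edges neighbors if they share a tail or a head. Each single edge has at most one neighbor of each kind. Thus the blue edges form paths and even cycles under this relation, which we call *strands*. Only the ends of a strand can have red neighbors.

A marked edge has no red neighbor, because its 2-cycle is isolated. No two marked edges are neighbors, because their values in $y$ exceed $\frac12$.

Suppose first that a strand is a cycle, or has a red neighbor on at most one side. Color it alternately with a set of measure 2 in $I$ and its complement in $I$. If there is a red neighbor, start with the complement of that neighbor's set. Add $F$ to the marked edges.

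Now let $b_1,\dots,b_k$ be a strand between red edges $r$ and $r'$ with sets $S$ and $S'$. If $r$ and $r'$ lie in the same block, then the strand is attached at ends of that block, since the inner nodes of a block have no blue edges.

We use the following *expansion*. In a valid sequence of sets, a term $X$ of measure 2 may be replaced by $X,\ \Omega\setminus X,\ X$. The middle term has measure 3 and can be trimmed to measure 2 if necessary.

The marked edges of the strand are pairwise nonadjacent inner terms. Delete each of them and identify its two neighbors. The shortened strand is nonempty and has the same parity, and expansions undo the identifications. Expansions also lengthen any sequence by two. So if $k$ is even, it suffices to color a strand of length two. If $k$ is odd, it suffices to color one of length one, or one of length three when $k\ge3$ and nothing is marked.

*Case 1: $k$ is even.* By symmetry, assume that $r$ shares its tail with $b_1$. Then $r'$ shares its tail with $b_k$. These two tails differ, since at most two single edges leave a node. If $r$ and $r'$ lie in one block, they therefore leave its two different ends and have opposite orientations. In this case use the sequence $S',S$. Otherwise $|S\cap S'|=1$, and we use
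$$(S'\setminus S)\cup F,\qquad I\setminus S'.$$

*Case 2: $k$ is odd and $|S\cap S'|\ge1$.* Use one set of measure 2 in $\Omega\setminus(S\cup S')$.

*Case 3: $k$ is odd and $S'=I\setminus S$.* After reversing the strand if necessary, $r$ shares its tail with $b_1$, and $r'$ shares its head with $b_k$. The edges $r$ and $r'$ lie in one block. An edge leaving one end of a block and an edge entering the other end have the same orientation. So the tail of $b_1$ is the head of $b_k$, and the strand is an odd trail.

There are no loops, so $k\ge3$. The strand contains no marked edge $A$, since it would be an odd trail through $A$ that avoids $B$. Split $S=S_1\cup S_2$ and $S'=S_3\cup S_4$ into sets of measure 1, and use
$$S_3\cup F,\qquad S_1\cup S_4,\qquad S_2\cup F.$$

*Double edges.* A double edge can conflict only with its reverse. If that reverse is single and the 2-cycle is active, give the double edge the complement of the reverse's set. This set has measure 2, since the reverse is not marked. Otherwise, give the double edge all of $\Omega$. □

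The system (5) is totally unimodular, so $2y$ is a convex combination of its integer solutions. Scale the colorings of Lemma 2 by the coefficients of this combination and place them side by side in $\Omega$. For a critical 2-cycle, put

$$\delta=\min\{2y_A-1,\ 1+4y_B-2y_A\}.$$

Since $y_B\le1-y_A$, we have $0<\delta\le\frac12$. Let $K$ be the set of critical 2-cycles that are neither thin nor even.

**Lemma 3** *The support has color sets that respect all conflicts except the ignored ones, such that $|S(A)|=4y_A-\delta$ for every 2-cycle in $K$, and $|S(e)|=4y_e$ for all other edges.*

PROOF. Since sets can be trimmed, lower bounds suffice. Lemma 2 gives an edge $e$ measure at least $2m_e$, unless $e$ is the edge $A$ of an active 2-cycle with $y_A>\frac12$. This averages to $4y_e$.

For such an edge $A$, we have $m_A\in\{1,2\}$ and $m_B\in\{0,1\}$. Its measure is at least the following.

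| $(m_A,m_B)$ | $(1,0)$ | $(1,1)$ | $(2,0)$ | $(2,1)$ |
|---|---|---|---|---|
| critical and even | 3 | 2 | 5 | 3 |
| otherwise | 2 | 2 | 5 | 3 |

The first row is at least $m_A+2-m_B$. This averages to $2y_A+2-2y_B\ge4y_A$.

The second row is at least $m_A+1$ and at least $3m_A-1-2m_B$. Its average is therefore at least
$$\max\{2y_A+1,\ 6y_A-1-4y_B\}.$$
This is at least $4y_A$ if the 2-cycle is not critical, and it equals $4y_A-\delta$ otherwise. □

## 3 Limits of the Relaxation

Recall that $W_2$ and $W_3$ refer to an optimum solution of the blossom relaxation and to its decomposition into cycle covers.

**Theorem 4** *For every rational $r\in[0,1)$, there are arbitrarily large instances with an optimum solution and a decomposition such that $W_2=r\cdot\mathrm{LP}>0$ if $r>0$, $W_2=0<\mathrm{LP}$ if $r=0$, and*
$$\mathrm{OPT}\le f(r)\cdot\mathrm{LP}.$$
*In these instances, every node has at most two incoming and two outgoing edges of positive weight, and the 2-cycles of positive edges are node-disjoint.*

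PROOF. We use three pieces. All edges not mentioned have weight zero.

*The triangle.* This is a directed cycle of three edges of weight 1. Here $W_2=0$ and $\mathrm{OPT}=\mathrm{LP}$.

*The piece $T$.* The nodes are $u,v,a,b,s$. The edges
$$(u,v),\quad(v,u),\quad(v,a),\quad(b,a),\quad(b,v)$$
have weight 1. In this cyclic order, consecutive edges conflict. So a packing has weight at most 2. Adding the five corresponding constraints gives $\mathrm{LP}\le\frac52$.

Let $y$ be the average of two cycle covers. The first is $b\to v\to a\to s\to u\to b$. The second consists of $u\to v\to u$ and $b\to a\to s\to b$. The undirected projection of $y$ is the average of the Hamiltonian cycles $u,v,b,a,s$ and $u,v,a,s,b$. Hence $y$ is feasible, with $W_2=1$ and $W_3=\frac32$. This gives $r=\frac25$ and ratio at most $\frac45$.

*The piece $Q_\rho$, for rational $\rho\ge3$.* The nodes are the elements of $\mathbb Z_4$. The ring edges $(i,i+1)$ have weight 2, and the chords $(i,i+2)$ have weight $\rho$.

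Let $y$ be the average of the ring and of the cover by the two 2-cycles of chords. Its projection is the average of the Hamiltonian cycles $0,2,3,1$ and $0,2,1,3$. So $y$ is feasible, with $W_2=2\rho$ and $W_3=4$. It is optimal: add the eight degree constraints and $\rho-2$ times the two 2-cycle constraints of the chords.

A packing with two chords has at most one ring edge. A packing with one chord has at most two ring edges. Its weight is thus at most
$$\max\{2\rho+2,\ \rho+4,\ 8\}=2\rho+2.$$
This gives $r=\rho/(\rho+2)$ and ratio at most $(1+r)/2$. These pieces cover every rational $r\in[\frac35,1)$.

Both LP and our bounds on packings add up over disjoint pieces. The function $f$ is linear on $[0,\frac25]$ and on $[\frac25,\frac35]$. For the first interval, combine a triangle and $T$ with suitably scaled weights. For the second, combine $T$ and $Q_3$. Finally, take arbitrarily many disjoint copies. □

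## 4 Rounding to 4/5

It remains to restore the ignored conflicts. We do this one 2-cycle at a time.

**Lemma 5** *Suppose that $|S(e)|\le4y_e$ for all edges and that only conflicts within critical thin 2-cycles are violated. Let $A=(u,v)$ and $B=(v,u)$ be one of these 2-cycles. Then $A$ and $B$ can be given disjoint sets without changing any measure or creating a new violation.*

PROOF. Put $a=|S(A)|$ and $b=|S(B)|$. In our application $a=4y_A>2$. In general, we may assume $a\ge b$ by exchanging the roles of the two edges. We have $a+b\le4$. For later use, we record that only the case $a\ge2$ needs a core $C$ below; if $a<2$, we take $C=\emptyset$ and treat $A$ like $B$.

Let $e_1,e_2,e_3,e_4$ be the other edges leaving $u$, entering $v$, leaving $v$, and entering $u$, respectively. Some of them may be absent. They are distinct, and none lies on a 2-cycle, by thinness.

Consider the end of $e_j$ other than $u$ or $v$. The edges sharing this head or tail use measure at most 4. Choose a set $F_j$ of measure 1 that none of them uses. Only $e_1,e_3$ or $e_2,e_4$ can share such an end, and then we choose the same set for both. Put $L_j=S(e_j)\cup F_j$, and put $L_j=F_j=\emptyset$ if $e_j$ is absent. Then
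$$|L_1|,|L_2|\le5-a,\qquad |L_3|,|L_4|\le5-b.$$

We construct disjoint sets $A'$ and $B'$ of measures $a$ and $b$ with
$$|A'\cap L_1|,\ |A'\cap L_2|,\ |B'\cap L_3|,\ |B'\cap L_4|\le1.\tag{6}$$

If $b\le1$, keep $A'=S(A)$ and choose $B'$ anywhere outside it. So assume $b>1$, and hence $a<3$.

Suppose that $a\ge2$. The set $S(A)\setminus(F_1\cup F_2)$ avoids $L_1\cup L_2$. Choose a subset $C$ of it with measure $a-2$. Note that $|\Omega\setminus C|>4$.

For $j=1,2$, choose $X_j\subseteq\Omega\setminus(L_j\cup C)$ of measure 2. Enlarge $X_1\cup X_2$ to a set $X\subseteq\Omega\setminus C$ of measure 4.

For $j=3,4$, we have $|\Omega\setminus(L_j\cup C)|\ge b-a+2\ge2b-2$. Choose a subset $Y_j$ of measure $2b-2$. Since $4b-4\le2b\le4$, we can enlarge $Y_3\cup Y_4$ to a set $Y\subseteq\Omega\setminus C$ of measure $2b$.

Let $H$ contain exactly half of each cell of the Venn diagram of $X,X_1,X_2,Y,Y_3,Y_4$. Set
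$$A'=C\cup(X\cap H),\qquad B'=Y\setminus H.$$
These sets are disjoint and have the required measures. They satisfy (6), because each of $X\setminus X_j$ and $Y\setminus Y_j$ has measure 2. If $a<2$, the same construction works with $C=\emptyset$, $|X_j|=2a-2$, and $|X|=2a$.

Now recolor $e_1$ and $e_2$. Replace the colors of $e_j$ that lie in $A'$ by equally many from $F_j\setminus A'$. This is possible by (6).

If $e_3$ or $e_4$ shares its other end with the edge just recolored, its free set changes. It gains only colors of $A'$, which avoid $B'$. So (6) still holds for $e_3$ and $e_4$, and we recolor them in the same way with respect to $B'$. □

**Theorem 6** *Let $y$ be a fractional packing, and let $K$ be the set of its critical 2-cycles that are neither thin nor even. Then there is a packing of weight at least*
$$\tfrac45\,w\cdot y-\tfrac15\sum_{(A,B)\in K}\delta(A,B)\,w(A),\qquad\text{where }\delta(A,B)\le\tfrac12 .$$
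*In particular, if $K=\emptyset$, then $\mathrm{OPT}\ge\frac45(1-\frac1{n-2})\,w\cdot y$. If $y$ has no critical 2-cycle, a 3-cycle cover of this weight can be computed in polynomial time.*

PROOF. Start with Lemma 3 and apply Lemma 5 to every critical thin 2-cycle. Each application changes only that 2-cycle and edges that lie on no 2-cycle, so earlier repairs persist. The bounds follow from (4) and Lemma 1.

Without critical 2-cycles, nothing is marked or repaired. The decomposition of $2y$ into solutions of (5) can be computed by flow techniques. In Lemma 2, we can take $2^d=O(n)$, and every set is a union of cells and possibly $F$. So there are polynomially many colors to compare. □

The rounding does not use the blossom inequalities. A half-integral $y$ has no critical 2-cycle, since $y_A>\frac12$ forces $y_A=1$ and $y_B=0$.

**Theorem 7** *The asymptotic integrality ratio of the blossom relaxation is exactly $\frac45$ on each of the following classes, where only edges of positive weight are counted.*

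1. *Every node has at most two incoming and two outgoing edges.*
2. *The 2-cycles are node-disjoint, and their nodes have at most two incoming and two outgoing edges. The other nodes may have arbitrary degrees.*

*The same holds for the weaker relaxation (1).*

PROOF. The instances of Theorem 4 with $r=\frac12$ belong to both classes and give the upper bound. Their value LP is the same under both relaxations, since our bounds on LP used only (1).

For the lower bound, both relaxations have value at most the maximum weight of a fractional packing supported on the positive edges.

In the first class, every constraint involves at most two such edges. The fractional packings therefore form the edge relaxation of the stable set polytope of the conflict graph. Its vertices are half-integral [6].

In the second class, every 2-cycle of such a fractional packing is thin.

In both cases, there is an optimum fractional packing with $K=\emptyset$, and Theorem 6 applies. □

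The same argument gives $\mathrm{OPT}\ge\frac45(1-\frac1{n-2})\,\mathrm{LP}$ if the positive edges form a bipartite graph with node-disjoint 2-cycles, because then every 2-cycle is even. If the asymptotic ratio for unrestricted instances is below $\frac45$, the instances that show this must have $K\ne\emptyset$ in every optimum fractional packing.
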